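# Mixture decompositions of hierarchical models into decomposable models: a coding theorem for large alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many distributions from the closure of one exponential family must be mixed to obtain every distribution of a second family. For a fixed number of variables, decomposable components and an arbitrary hierarchical target, we determine this number up to a factor polylogarithmic in the size of the sample space. The answer holds both for exact representation and for approximation within any fixed total variation distance below one. For $q$-ary variables it is $q^{\rho+o(1)}$ as $q\to\infty$, where $\rho$ is given by an entropy maximization. If the components may be any models of treewidth at most $w$, then $\rho$ is the size of a smallest $w$-cutset. If their junction tree is prescribed, then every index coding broadcast rate occurs as $\rho$. For arbitrary finite exponential families with uniform reference measure, we show that one weighted decomposition of the sample space serves all targets with at most the square of the optimal number of components, and that the square can be necessary.

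## 1. Introduction

For a set $\mathcal M$ of probability distributions on a finite set $\mathcal X$, let $\operatorname{Mixt}^m(\mathcal M)$ be the set of convex combinations of $m$ members of $\mathcal M$. Montúfar [17] posed the following problem for exponential families and for their closures.

**Problem 1.** Given exponential families $\mathcal E,\mathcal E'$ on $\mathcal X$, determine the least $m=m(\mathcal E,\mathcal E')$ with $\operatorname{Mixt}^m(\overline{\mathcal E})\supseteq\mathcal E'$.

This is the number of states that a hidden variable needs in order to supply the interactions of $\mathcal E'$ that $\mathcal E$ lacks. More generally, let $m_\varepsilon(\mathcal M,\mathcal E')$ be the least $m$ such that every member of $\mathcal E'$ is within total variation distance $\varepsilon$ of $\operatorname{Mixt}^m(\overline{\mathcal M})$. Thus $m=m_0$.

The main results of [17] concern the case where $\mathcal E'$ is the set $\mathcal P$ of all strictly positive distributions. They come from covering $\mathcal X$ by $S$-sets, that is, sets on which $\overline{\mathcal E}$ realizes every distribution. For smaller targets, Johndrow, Bhattacharya and Dunson [13] used partitions of $\mathcal X$ to bound the non-negative rank of sparse log-linear models from above. Mixtures of trees are used for density estimation [16], and the algebra of mixtures of decomposable models is studied in [1]. The standard way to obtain such a mixture from a graphical model is cutset conditioning [18, 7], where the hidden variable is a tuple of observed variables.

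These constructions leave open how much better an arbitrary hidden variable could be. Comparing dimensions gives little information when the target has few parameters. We answer the question for decomposable components on large alphabets (Theorem 6 and Corollary 9):

> *Fix $N$, a decomposable complex $\Delta$ and any complex $\Delta'$ on $N$ variables, and $0\le\varepsilon<1$. For $q$-ary variables, $m_\varepsilon(\mathcal E_\Delta,\mathcal E_{\Delta'})=q^{\rho+o(1)}$ as $q\to\infty$, where*
> $$\rho=N-\sup\frac{H(X_1,\dots,X_N)}{\max_iH(X_i)}.$$
> *The supremum is over the non-constant finite random vectors that are Markov for $\Delta$ and in which each facet of $\Delta'$ is a function of some facet of $\Delta$.*

When each component may choose its own graph, the exponent can be evaluated (Theorem 11):

> *Let $\tau$ be the least number of vertices whose deletion reduces the treewidth of the target's graph to at most $w$. For fixed $N$ and $\varepsilon<1$, the number of components of treewidth at most $w$ that are needed is $q^\tau$, up to a factor polylogarithmic in $q$.*

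So cutset conditioning has the optimal exponent among all such mixtures. For a prescribed graph, coding can beat conditioning. Every broadcast rate of index coding is an exponent $\rho$ (Theorem 13). In particular $\rho$ need not be an integer, and by a recent result on index coding [19] no algorithm decides whether $\rho$ is below a given integer.

Without decomposability our results are less precise. For all exponential families with uniform reference measure, we extend the method of [17] to proper targets and prove that it loses at most a square (Theorem 4). For $k$-interaction components we find the exponent of exact representation (Theorem 16). For arbitrary hierarchical components of order $k$ we find it within a factor $k+1$ (Theorem 18).

The role of the $S$-sets is taken by the following sets. For $\mathcal Y\subseteq\mathcal X_1\times\dots\times\mathcal X_N$, write $\mathcal Y_A$ for the projection to the coordinates in $A$. Say that $A$ *determines* $B$ on $\mathcal Y$ if points of $\mathcal Y$ that agree on $A$ also agree on $B$. Put
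$$\mathcal Y^\Delta=\{x: x_\lambda\in\mathcal Y_\lambda\text{ for all facets }\lambda\text{ of }\Delta\},$$
and call $\mathcal Y$ *$\Delta$-closed* if $\mathcal Y=\mathcal Y^\Delta$. Equivalently, $\mathcal Y$ is defined by conditions that each involve a single facet.

**Definition 2.** A *code* for $(\Delta,\Delta')$ is a non-empty $\Delta$-closed set on which every facet of $\Delta'$ is determined by some facet of $\Delta$. The largest cardinality of a code is $s(\Delta,\Delta')$.

Section 2 collects notation. Section 3 treats general exponential families, and Section 4 treats hierarchical models. The longer proofs are in the Appendix.

## 2. Exponential Families and Junction Trees

Let $V\subseteq\mathbb R^{\mathcal X}$ be a subspace containing the constants. Its exponential family $\mathcal E$ consists of the normalized functions $e^v$, $v\in V$. The reference measure is uniform throughout.

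The closure of $\{e^v:v\in V\}$ in $\mathbb R^{\mathcal X}$ is the cone $\mathcal C=\{cp:c\ge0,\ p\in\overline{\mathcal E}\}$. It is closed under pointwise products. If $a\in\mathcal C$ is positive on $\mathcal Y$, then $\ln a|_{\mathcal Y}\in V|_{\mathcal Y}$, because this subspace is closed. The supports of members of $\overline{\mathcal E}$ are exactly the sets of maximizers of functions in $V$ [11]. By compactness, $m_\varepsilon(\mathcal M,\mathcal E')$ components also suffice for every target in $\overline{\mathcal E'}$.

For hierarchical models, $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$ with all $|\mathcal X_i|\ge2$. A *complex* $\Delta$ is a family of subsets of $[N]$, called faces, that is closed under taking subsets and contains all singletons. Its maximal faces are its *facets*. The model $\mathcal E_\Delta$ comes from the span $V_\Delta$ of all functions of $x_\lambda$, $\lambda\in\Delta$. Every product of non-negative functions of the $x_\lambda$ lies in its cone. The faces of size at most $k$ give the $k$-interaction model $\mathcal E^k$. We write $\log$ for $\log_2$ and put $\ell=\log|\mathcal X|$.

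The complex $\Delta$ is *decomposable* if its facets are the nodes of a *junction tree*: a tree in which, for each $i$, the facets containing $i$ form a subtree $\mathcal T_i$. There are then at most $N$ facets. An edge $e$ of the tree has a separator $S_e$, the possibly empty intersection of its two ends. It splits $[N]\setminus S_e$ into two *sides*. We use the following standard facts [14].

- Under any $P\in\overline{\mathcal E_\Delta}$, the two sides of $e$ are conditionally independent given $x_{S_e}$. The support of $P$ is $\Delta$-closed.
- (*Splicing.*) Suppose $\mathcal Y$ is $\Delta$-closed and $x,y\in\mathcal Y$ agree on $S_e$. Then the point that equals $y$ on one side of $e$ and $x$ elsewhere lies in $\mathcal Y$.

## 3. Flat Sets of Exponential Families

Let $\mathcal E,\mathcal E'$ have spaces $V,V'$, and let $\mathcal C$ be the cone of $\mathcal E$.

**Definition 3.** A set $\mathcal Y\subseteq\mathcal X$ is *flat* if $V'|_{\mathcal Y}\subseteq V|_{\mathcal Y}$. Let $\kappa(\mathcal E,\mathcal E')$ be the least number of functions $\varphi_j\in\mathcal C$ with flat supports and $\sum_j\varphi_j=1$.

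Subsets of flat sets are flat. A code is flat and its indicator lies in $\mathcal C$, so any partition of $\mathcal X$ into codes bounds $\kappa$ from above. For $\mathcal E'=\mathcal P$ the flat supports are the $S$-sets, and $\kappa$ is the covering number of [17].

In general, $\varphi_j(x)$ is the conditional probability of hidden state $j$ given $x$, and it is the same for every target. An optimal mixture is free to adapt to the target. The next theorem limits what it can gain.

**Theorem 4.** *Let $\mathcal E,\mathcal E'$ be exponential families on a finite set, with uniform reference measure, and let $m=m(\mathcal E,\mathcal E')$. Then*
$$m\le\kappa(\mathcal E,\mathcal E')\le m^2.$$
*If $m$ is finite, then $\mathcal X$ is a union of $m$ flat sets.*

*Proof.* Let $(\varphi_j)$ be as in Definition 3 and let $f\in V'$. Choose $v_j\in V$ equal to $f$ on the support of $\varphi_j$. Then $e^f=\sum_j\varphi_je^{v_j}$, and each term lies in $\mathcal C$. Hence $m\le\kappa$.

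Now let $m<\infty$. For each non-flat $\mathcal Y$, the functions $g\in V'$ with $g|_{\mathcal Y}\in V|_{\mathcal Y}$ form a proper subspace of $V'$. Choose $g$ outside these finitely many subspaces. For every $n$ write
$$e^{ng}=\sum_{i=1}^ma_i^{(n)},\qquad e^{-ng}=\sum_{j=1}^mb_j^{(n)},\qquad a_i^{(n)},b_j^{(n)}\in\mathcal C.$$
Along a subsequence, $a_i^{(n)}e^{-ng}\to u_i$ and $b_j^{(n)}e^{ng}\to u'_j$, where $\sum_iu_i=\sum_ju'_j=1$.

On $\mathcal Y_i=\operatorname{supp}u_i$, the function $a_i^{(n)}$ is eventually positive and $n^{-1}\ln a_i^{(n)}\to g$. So $g|_{\mathcal Y_i}\in V|_{\mathcal Y_i}$, and $\mathcal Y_i$ is flat. These $m$ sets cover $\mathcal X$. Finally, the $m^2$ functions
$$u_iu'_j=\lim_n a_i^{(n)}b_j^{(n)}$$
lie in $\mathcal C$, have flat supports, and sum to one. ∎

The limit $n\to\infty$ is the familiar passage from non-negative rank to Barvinok rank [10]. Pairing $g$ with $-g$ brings the limits back into $\mathcal C$.

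**Example 5.** The square is necessary. Let $r\ge2$, $\mathcal X=\{0,\dots,2r-1\}^2$, and
$$V=\langle1,x,y,x^2+y^2\rangle,\qquad V'=\langle1,x,y,x^2,y^2\rangle.$$
Modulo $V$, each member of $V'$ is $tx^2$ or $ty^2$ with $t\ge0$. For $t>0$, the numbers $e^{tx^2}$ are the moments of a lognormal law. Gaussian quadrature gives $e^{tx^2}=\sum_{j=1}^rc_j\xi_j^x$ for $0\le x\le2r-1$, with $c_j,\xi_j>0$. Hence $m\le r$.

The whole grid is not flat. If a non-constant $v\in V$ has a maximizer in the interior of the grid, then it is strictly concave and has at most four maximizers. Hence $\kappa\ge(2r-2)^2/4=(r-1)^2$.

## 4. Mixtures of Hierarchical Models

### 4.1. Decomposable Models

We allow different components to use different junction trees.

**Theorem 6.** *For every $N$ and $0\le\varepsilon<1$ there is a constant $C=C(N,\varepsilon)$ with the following property. Take any finite alphabets $\mathcal X_1,\dots,\mathcal X_N$, any complex $\Delta'$, and any non-empty collection $\mathcal D$ of decomposable complexes on $[N]$. Put $\mathcal M=\bigcup_{\Delta\in\mathcal D}\mathcal E_\Delta$ and $s=\max_{\Delta\in\mathcal D}s(\Delta,\Delta')$. Then*
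$$\frac1{C\ell^{N^2}}\,\frac{|\mathcal X|}{s}\ \le\ m_\varepsilon(\mathcal M,\mathcal E_{\Delta'})\ \le\ m_0(\mathcal M,\mathcal E_{\Delta'})\ \le\ C\ell^{2N}\,\frac{|\mathcal X|}{s}.$$

The proof rests on two lemmas, both proved in the Appendix. The first turns one large code into a partition of $\mathcal X$. A covering would not suffice for exact representation, since a subset of a code need not be a code.

**Lemma 7.** *If $\Delta$ is decomposable, then $\mathcal X$ has a partition into at most $(2(\ell+1)^2)^N|\mathcal X|/s(\Delta,\Delta')$ codes.*

The second gives a target on which every decomposable component has almost all of its mass in a few codes.

**Lemma 8.** *For every $N$ and $0<\eta<1$ there is a constant $C'$ such that, for all alphabets and all $\Delta'$, some $\Delta'$-closed set $\mathcal Z$ with $|\mathcal Z|\ge|\mathcal X|/C'$ has the following property. For every decomposable $\Delta$ and every $P\in\overline{\mathcal E_\Delta}$, there is a union $\Gamma$ of at most $C'\ell^{N^2}$ codes for $(\Delta,\Delta')$ with $P(\mathcal Z\setminus\Gamma)\le\eta$.*

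*Proof of Theorem 6.* The upper bound follows from Lemma 7 and $m\le\kappa$.

For the lower bound take $\eta=(1-\varepsilon)/2$. The uniform distribution $p$ on $\mathcal Z$ lies in $\overline{\mathcal E_{\Delta'}}$. Suppose a mixture $Q$ of $m$ members of $\overline{\mathcal M}$ is within $\varepsilon$ of $p$. Let $U$ be the union of the sets $\Gamma$ of its components. Then $Q(\mathcal Z\setminus U)\le\eta$, so $p(\mathcal Z\setminus U)\le\eta+\varepsilon=1-\eta$. Therefore
$$mC'\ell^{N^2}s\ \ge\ |U|\ \ge\ \eta|\mathcal Z|\ \ge\ \eta|\mathcal X|/C'.\qquad∎$$

Call a non-constant random vector $(X_1,\dots,X_N)$, on any finite alphabets, *admissible* if its law lies in $\overline{\mathcal E_\Delta}$ and for each facet $\mu$ of $\Delta'$ some facet $\lambda$ of $\Delta$ has $H(X_\mu\mid X_\lambda)=0$. Put
$$\sigma=\sup_{\text{admissible}}\frac{H(X_1,\dots,X_N)}{\max_iH(X_i)},\qquad\rho(\Delta,\Delta')=N-\sigma.$$

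**Corollary 9.** *Fix a decomposable $\Delta$, any $\Delta'$, and $0\le\varepsilon<1$. On $\mathcal X=[q]^N$, as $q\to\infty$,*
$$s(\Delta,\Delta')=q^{\sigma+o(1)},\qquad m_\varepsilon(\mathcal E_\Delta,\mathcal E_{\Delta'})=q^{\rho(\Delta,\Delta')+o(1)}.$$

*Proof.* By Theorem 6 it suffices to estimate $s$. We use the usual correspondence between set sizes and entropies, as in [12].

The uniform distribution on a code $\mathcal Y$ with $|\mathcal Y|\ge2$ is admissible. Its entropy is $\log|\mathcal Y|$, and each coordinate has entropy at most $\log q$. Hence $s\le q^\sigma$.

Conversely, take an admissible law $P$ with joint entropy $H$ and $h=\max_iH(X_i)$. Fix $\delta>0$ and take $n=\lfloor\log q/(h+\delta)\rfloor$ independent copies. For each $i$, let $\mathcal A_i$ be the set of $n$-letter values of the $i$th coordinate that have probability at least $2^{-n(h+\delta)}$. Then $|\mathcal A_i|\le q$. After relabelling, $\operatorname{supp}(P^{\otimes n})\cap\prod_i\mathcal A_i$ is a code in $[q]^N$ for large $n$. By the law of large numbers its probability tends to one and its size is eventually at least $2^{n(H-\delta)}$. Let $\delta\to0$ and take the supremum over $P$. ∎

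**Remark 10.** Theorem 6 and Corollary 9 also hold when the components must be strictly positive. Only the upper bound needs an argument.

Let $\Delta$ have $F$ facets, and call a function $\prod_\lambda a_\lambda(x_\lambda)$ a product. If $a_\lambda\ge b_\lambda\ge0$, then $\prod a_\lambda-\prod b_\lambda$ telescopes into $F$ non-negative products. These are positive if $a_\lambda>b_\lambda>0$.

Take a partition into $n$ codes and $p\in\mathcal E_{\Delta'}$. On each code, $p$ equals a positive product. So for small $\delta>0$, the function $p-\delta$ is a sum of $Fn$ non-negative products. Expand each as $\prod((a_\lambda+\theta)-\theta)$ with $\theta>0$. Every term is a positive product up to sign, and the negative terms are $O(\theta)$. For small $\theta$, each negative term together with an equal share of $\delta$ telescopes into $F$ positive products. This uses at most $F^22^Fn$ components.

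### 4.2. Models of Bounded Treewidth

Let $\mathcal M_w$ be the union of all decomposable models whose facets have at most $w+1$ elements. It contains every graphical model of treewidth at most $w$. Let $G$ be the graph of the two-element faces of $\Delta'$. A *$w$-cutset* is a set of vertices whose deletion from $G$ leaves treewidth at most $w$.

**Theorem 11.** *Let $\mathcal X=[q]^N$ with $q,N\ge2$, and let $\tau$ be the size of a smallest $w$-cutset of $G$. Then*
$$\frac14\Big(\frac q{5N^4\ln q}\Big)^{\tau}\ \le\ m(\mathcal M_w,\mathcal E_{\Delta'})\ \le\ q^\tau.$$
*Moreover, for $0\le\varepsilon<1$ there is $c=c(N,\varepsilon)>0$ with $m_\varepsilon(\mathcal M_w,\mathcal E_{\Delta'})\ge c\,q^\tau/(\log q)^{N^2}$.*

For mixtures of product distributions, $\tau$ is the vertex cover number. For mixtures of trees, it is the feedback vertex number. The first lower bound allows $N$ to grow with $q$.

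Fix a decomposable $\Delta$, a $\Delta$-closed $\mathcal Y\subseteq[q]^N$ and an integer $L\ge2$. Say that a facet $\lambda$ *predicts* $i$ at $x\in\mathcal Y$ if the points of $\mathcal Y$ that agree with $x$ on $\lambda$ take fewer than $L$ values in coordinate $i$.

**Lemma 12.** *The facets that predict $i$ at $x$ form a subtree containing $\mathcal T_i$. Suppose all facets have at most $w+1$ elements, and that for every $x\in\mathcal Y$ and every edge $ij$ of $G$, some facet predicts both $i$ and $j$ at $x$. Then $|\mathcal Y|\le(N^2L)^\tau q^{N-\tau}$.*

*Proof.* Every facet containing $i$ predicts it. Suppose $\lambda$ predicts $i\notin\lambda$, and let $e=\lambda\lambda'$ be the first edge towards $\mathcal T_i$. By splicing, fixing $x_{S_e}$ allows the same values of coordinate $i$ as fixing $x_\lambda$. So $\lambda'$ also predicts $i$. This proves the first statement.

Fix $x$. Call $B\subseteq[N]$ *generating* if all coordinates can be reached from $B$ by repeatedly adding a coordinate predicted by a facet whose elements have already been reached. Let $B$ be a generating set of minimum cardinality, and let $B_\lambda$ be the set of its members predicted by $\lambda$. The set $(B\setminus B_\lambda)\cup\lambda$ is also generating, so
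$$|B_\lambda|\le|\lambda|\le w+1.$$
By the first statement and the hypothesis, the sets $B_\lambda$ form a tree decomposition of $G[B]$. Hence $|B|\le N-\tau$.

Enlarge $B$ to exactly $N-\tau$ elements. Then $x$ is specified by $x_B$ and $\tau$ successive steps. Each step names a new coordinate, a facet predicting it, and a position in a list of fewer than $L$ values. The steps also identify $B$. There are at most $q^{N-\tau}(N^2L)^\tau$ such descriptions. ∎

*Proof of Theorem 11.* Conditioning on a $w$-cutset gives distributions in $\overline{\mathcal M_w}$, because every clique of the remaining graph lies in a bag of its tree decomposition. This proves the upper bound. Every code satisfies the hypothesis of Lemma 12 with $L=2$, so Theorem 6 gives the bound on $m_\varepsilon$.

For the remaining bound we use random constraints without large rectangles, as in lower bounds for factorized representations [6]. For each edge $ij$, choose $\mathcal R_{ij}\subseteq[q]^2$ by keeping each pair independently with probability $1-N^{-2}$. Let $\mathcal Z$ be the set of points satisfying all these constraints. Then $\mathbb E|\mathcal Z|\ge q^N/2$, so $|\mathcal Z|\ge q^N/4$ with probability at least $1/4$.

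Put $L=\lceil4N^2\ln q\rceil\le5N^2\ln q$. The probability that some $\mathcal R_{ij}$ contains an $L\times L$ rectangle is at most
$$N^2q^{2L}e^{-L^2/N^2}\le N^2q^{-2L}<1/4.$$
Fix an outcome with $|\mathcal Z|\ge q^N/4$ and no such rectangle.

The uniform distribution on $\mathcal Z$ lies in $\overline{\mathcal E_{\Delta'}}$. In any decomposition of it, a component of positive weight has a support $\mathcal Y\subseteq\mathcal Z$ that is closed for its own complex. Suppose that at some $x\in\mathcal Y$ the subtrees predicting two adjacent vertices $i,j$ are disjoint. Take a tree edge $e$ separating them. Given $x_{S_e}$, each of the coordinates $i,j$ takes at least $L$ values on $\mathcal Y$. Splicing then produces an $L\times L$ rectangle in $\mathcal R_{ij}$, a contradiction.

So Lemma 12 applies to every support. The supports cover $\mathcal Z$, and therefore $m(N^2L)^\tau q^{N-\tau}\ge q^N/4$. ∎

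### 4.3. Models with a Prescribed Junction Tree

An index coding instance [5, 2] has $n$ messages and $r$ receivers. Receiver $j$ knows the messages in $A_j\subseteq[n]$ and wants message $i_j\notin A_j$. A subset of $[q]^n$ is *decodable* if on it $A_j$ determines $i_j$ for every $j$. Let $\chi_q$ be the least number of decodable sets that partition $[q]^n$. The *broadcast rate* is $\beta=\lim_t t^{-1}\log\chi_{2^t}$, which is also the infimum over $t$.

Put $N=n+r$. Let $\Delta$ be generated by $[n]$ and the sets $A_j\cup\{n+j\}$. Let $\Delta'$ be generated by $[n]$ and the sets $A_j\cup\{i_j,n+j\}$. Both are decomposable, and $\Delta\subseteq\Delta'$.

**Theorem 13.** *For every index coding instance, these complexes satisfy $\rho(\Delta,\Delta')=\beta$.*

*Proof.* Let $a_q$ be the largest size of a decodable set. We claim that $s(\Delta,\Delta')=q^ra_q$. If $\mathcal A$ is decodable, then $\mathcal A\times[q]^r$ is a code, which gives one inequality.

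Conversely, let $\mathcal Y$ be a code. Some facet of $\Delta$ determines $A_j\cup\{i_j,n+j\}$. If that facet is $A_j\cup\{n+j\}$, splicing shows that $A_j$ determines $i_j$. Otherwise the facet does not contain $n+j$, and splicing shows that $A_j$ determines $n+j$. Let $J$ be the set of receivers of the second kind.

Split $\mathcal Y$ into at most $q^{|J|}$ classes by the values $x_{i_j}$, $j\in J$. The projection of each class to $[n]$ is decodable, and each point of the projection has at most $q^{r-|J|}$ extensions. Hence $|\mathcal Y|\le q^ra_q$, as claimed.

Subsets and translates modulo $q$ of decodable sets are decodable. Covering by random translates gives
$$q^n/a_q\le\chi_q\le\lceil n\log q\cdot q^n/a_q\rceil.$$
Since $q^n/a_q=q^N/s$, Corollary 9 gives $\chi_q=q^{\rho+o(1)}$. ∎

**Example 14.** Suppose receiver $j\in[n]$ wants message $j$ and knows all the others. The hidden variable $x_1+\dots+x_n\bmod q$ gives $m\le q$. Reducing $\Delta'$ to a subcomplex of $\Delta$ by conditioning costs $q^n$, because the $n$ missing edges $\{j,n+j\}$ are disjoint.

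If five receivers on a cycle each know their two neighbours, then $\beta=5/2$ [8]. This gives two decomposable models on ten variables with $m=q^{5/2+o(1)}$.

Theorem 9 of the preprint [19] states that deciding $\beta<K$ is complete for the recursively enumerable sets. Its input is a positive integer $K$ and an instance with one receiver per message. Combining it with Theorem 13 gives:

**Corollary 15.** *No algorithm decides, given decomposable complexes $\Delta\subseteq\Delta'$ and an integer $K$, whether $\rho(\Delta,\Delta')<K$.*

See [20] for the earlier undecidability of membership in the closed entropy cone.

### 4.4. Interaction Models

Without a junction tree we use the last statement of Theorem 4, which shows that $m$ is at least $|\mathcal X|$ divided by the largest size of a flat set. This subsection concerns exact representation only.

**Theorem 16.** *Let $1\le k<N$, let $\Delta'$ be any complex, and let $\mathcal I$ be the family of subsets of $[N]$ that contain no $(k+1)$-element face of $\Delta'$. Then*
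$$\frac{|\mathcal X|}{\sum_{I\in\mathcal I}\prod_{i\in I}(|\mathcal X_i|-1)}\ \le\ m(\mathcal E^k,\mathcal E_{\Delta'})\ \le\ \frac{|\mathcal X|}{\max_{I\in\mathcal I}\prod_{i\in I}|\mathcal X_i|}.$$
*The bounds differ by a factor at most $2^N$. In particular, $m(\mathcal E^k,\mathcal E^{k+1})\ge|\mathcal X|/(\dim\mathcal E^k+1)$.*

*Proof.* The upper bound follows by conditioning on the coordinates outside $I$.

Choose a symbol $0$ in each alphabet. The monomials $\prod_{i\in I}\mathbf 1[x_i=a_i]$, with all $a_i\ne0$, form a basis of $\mathbb R^{\mathcal X}$. Those of degree $|I|\le k$ span the space of $\mathcal E^k$. A product of monomials is a monomial or zero.

On a flat set $\mathcal Y$, a monomial on a $(k+1)$-element face of $\Delta'$ is a combination of monomials of degree at most $k$. So every monomial with $I\notin\mathcal I$ is, on $\mathcal Y$, a combination of monomials of smaller degree. By induction, the monomials with $I\in\mathcal I$ span $\mathbb R^{\mathcal Y}$. Their number bounds $|\mathcal Y|$. ∎

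**Remark 17.** For fixed $k\ge2$ and $q$-ary variables, the numbers $m(\mathcal E^k,\mathcal E^{k+1})$ and $m(\mathcal E^k,\mathcal P)$ agree up to a factor $O(\log(Nq))$.

Indeed, let $\mathcal Y$ be the set of points with exactly $k$ non-zero coordinates. It is the zero set of the square of an additive function, and each of its points is isolated on $\mathcal Y$ by a monomial of degree $k$. So it is an $S$-set, and $|\mathcal Y|\ge2^{-k}(\dim\mathcal E^k+1)$. By the greedy covering bound [15], at most $(1+\ln|\mathcal Y|)q^N/|\mathcal Y|$ of its translates cover $\mathcal X$. Compare this with Theorem 16.

**Theorem 18.** *Let $\mathcal X=[q]^N$ and let $\Delta,\Delta'$ be any complexes. Suppose $\Delta$ has $F$ facets, each of size at most $k$. Let $\tau$ be the least size of a set meeting every face in $\Delta'\setminus\Delta$. Then*
$$\Big(\frac q{3FN^k}\Big)^{\tau/(k+1)}\ \le\ m(\mathcal E_\Delta,\mathcal E_{\Delta'})\ \le\ q^\tau.$$

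*Proof.* See Appendix. ∎

The first instance of Example 14, with $n=k$, shows that $k+1$ cannot be replaced by a number below $k$. We do not know whether Corollary 9 extends to all non-decomposable $\Delta$.

## Appendix

**Proof of Lemma 7.** Root the junction tree and number the facets $\lambda_1,\dots,\lambda_F$ so that parents precede children. Let $S_t$ be the separator between $\lambda_t$ and its parent, with $S_1=\emptyset$. The sets $I_t=\lambda_t\setminus S_t$ partition $[N]$.

*1. Making a code regular.* We use dyadic pigeonholing, as in [3]. Start with a code $\mathcal Y$ of size $s=s(\Delta,\Delta')$. The *degree* of $u\in\mathcal Y_{S_t}$ at level $t$ is the number of its extensions in $\mathcal Y_{\lambda_t}$.

For $t=F,F-1,\dots,1$, split the current code according to the dyadic interval $[d,2d)$ that contains the level-$t$ degree of $x_{S_t}$. Keep the largest of the at most $\ell+1$ classes, and call its interval $[d_t,2d_t)$. This imposes a condition on $x_{S_t}$, so the result is again a code.

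The step leaves surviving degrees at level $t$ unchanged. The same holds at each level $t'>t$. To see this, let $x$ survive, and let $y$ be a point of the previous code with $y_{S_{t'}}=x_{S_{t'}}$. Splice $y$ into $x$ on the side of $\lambda_{t'}$. Only coordinates in $I_{t'}\cup\dots\cup I_F$ change, and none of them is in $S_t$. So the new point survives, and it agrees with $y$ on $\lambda_{t'}$.

The final code $\mathcal Y^*$ therefore has all its level-$t$ degrees in $[d_t,2d_t)$, and
$$s/(\ell+1)^F\le|\mathcal Y^*|\le2^F\prod_td_t.$$

*2. Choosing translations one facet at a time.* Identify each alphabet with a cyclic group. For each $t$, choose a list of
$$n_t=\lceil\ell\,|\mathcal X_{I_t}|/d_t\rceil\le(\ell+1)|\mathcal X_{I_t}|/d_t$$
independent uniform elements of $\mathcal X_{I_t}$. Fix $u\in\mathcal Y^*_{S_t}$ and $v\in\mathcal X_{I_t}$. The probability that no entry $z'$ has $(u,v+z')\in\mathcal Y^*_{\lambda_t}$ is at most $e^{-\ell}<1/|\mathcal X|$. So we can fix a list that works for all $(u,v)$.

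For $x\in\mathcal X$, define $z=z(x)$ in the order $t=1,\dots,F$: let $z_{I_t}$ be the first entry of list $t$ for which $(x+z)_{\lambda_t}\in\mathcal Y^*_{\lambda_t}$. It exists because the choice at the parent ensures $(x+z)_{S_t}\in\mathcal Y^*_{S_t}$.

For fixed $z$, the equation $z(x)=z$ is a conjunction of $F$ conditions, the $t$th of which involves only $x_{\lambda_t}$. So each fibre is $\Delta$-closed. It lies in $\mathcal Y^*-z$, because $\mathcal Y^*$ is $\Delta$-closed. Every non-empty fibre is thus a code. The number of fibres is at most
$$\prod_tn_t\le(\ell+1)^F|\mathcal X|\Big/\prod_td_t\le(2(\ell+1)^2)^N|\mathcal X|/s.\qquad∎$$

**Proof of Lemma 8.** Put $\gamma=\eta/(2^{N+1}N+N^3)$ and $L=\lceil C_1\ell\rceil$, where $C_1=C_1(N,\eta)\ge2$ is chosen below.

*1. The target.* Let $\Delta'$ have $b\le2^N$ facets. For each facet $\mu$, choose $\mathcal R_\mu\subseteq\mathcal X_\mu$ by keeping each point independently with probability $\gamma$. Let
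$$\mathcal Z=\{x:x_\mu\in\mathcal R_\mu\text{ for all }\mu\}.$$
Its expected size is $\gamma^b|\mathcal X|$. So $|\mathcal Z|\ge\gamma^b|\mathcal X|/2$ with probability at least $\gamma^b/2$.

We also require the two-source extractor property of random sets [9]. For each $\mu$, each partition $\mu=A\cup B\cup S$, each $u\in\mathcal X_S$, and all sets $\mathcal A\subseteq\mathcal X_A$, $\mathcal B\subseteq\mathcal X_B$ of size at most $L$, we ask that
$$|\mathcal R_\mu\cap(\mathcal A\times\mathcal B\times\{u\})|\le2\gamma L^2.\tag{1}$$
There are at most $6^N|\mathcal X|(|\mathcal X|+1)^{2L}\le6^N2^{5L\ell}$ requirements. By Chernoff's bound, each fails with probability at most $e^{-\gamma L^2/3}$. For large $C_1$, the total failure probability is below $\gamma^{2^N}/2$. Fix an outcome satisfying (1) and the size bound.

*2. Exceptional points.* Let $\Delta$ be decomposable and $P\in\overline{\mathcal E_\Delta}$. Call $x\in\operatorname{supp}P$ *exceptional* if one of the following holds.

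- (a) For some facet $\mu$ of $\Delta'$ and some tree edge $e$, the parts $A,B$ of $\mu$ on the two sides of $e$ satisfy $P(x_A\mid x_{S_e})\le1/L$ and $P(x_B\mid x_{S_e})\le1/L$. An empty part has probability one.
- (b) For some $i$, some edge $e$ outside $\mathcal T_i$, and some edge $e'$ on the shortest path from $e$ to $\mathcal T_i$, we have $P(x_i\mid x_{S_{e'}})<\gamma P(x_i\mid x_{S_e})$.

For (a), fix $\mu$ and $e$, and condition on $x_{S_e}$. Then $X_A$ and $X_B$ are independent, and $x_{\mu\cap S_e}$ is fixed. Delete from the law of $X_A$ all atoms larger than $1/L$. The remaining vector has entries in $[0,1/L]$ and sum at most one. It is therefore a convex combination of vectors $\mathbf 1_{\mathcal A}/L$ with $|\mathcal A|\le L$. The same holds for $X_B$. By (1), the probability that (a) holds for this pair and $x\in\mathcal Z$ is at most $2\gamma$.

For (b), fix $i,e,e'$. The coordinate $i$ and the set $S_e\setminus S_{e'}$ lie on opposite sides of $e'$, so
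$$P(x_i\mid x_{S_{e'}})=P(x_i\mid x_{S_e\cup S_{e'}}).$$
Given $x_{S_e\cup S_{e'}}$, the values $x_i$ satisfying (b) thus have total probability at most $\gamma\sum_{x_i}P(x_i\mid x_{S_e})=\gamma$.

In total, the exceptional points of $\mathcal Z$ have $P$-mass at most $(2bN+N^3)\gamma\le\eta$. It remains to cover the non-exceptional points of $\operatorname{supp}P$ by few codes.

*3. Labels.* For each coordinate $i$, edge $e$ and value $x_{S_e}$ of positive probability, list in a fixed order the symbols $a$ with
$$P(X_i=a\mid x_{S_e})>\gamma/L.$$
There are fewer than $L/\gamma$ of them. The *label* of $x$ records, for every pair $(i,e)$, the position of $x_i$ in its list, or $*$ if it is absent. There are at most $(1+L/\gamma)^{N^2}$ labels.

Let $\mathcal Y\ne\emptyset$ be the set of non-exceptional points with one given label. We show that the $\Delta$-closed set $\mathcal Y^\Delta\supseteq\mathcal Y$ is a code. This will complete the proof.

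*4. Finding a determining facet.* Fix a facet $\mu$ of $\Delta'$ and one point $x\in\mathcal Y$. Since (a) fails, each tree edge $e$ can be directed away from a side whose part $A$ of $\mu$ has $P(x_A\mid x_{S_e})>1/L$. A finite directed tree has a sink $\lambda$. We claim that $\lambda$ determines $\mu$ on $\mathcal Y^\Delta$.

Let $i\in\mu\setminus\lambda$, and let $e_1,\dots,e_r$ be the shortest path from $\lambda$ to $\mathcal T_i$. The edge $e_1$ points into $\lambda$, so $P(x_i\mid x_{S_{e_1}})>1/L$. Since (b) fails, $P(x_i\mid x_{S_{e_j}})>\gamma/L$ for every $j$. None of the label entries $(i,e_j)$ is therefore $*$. The label is constant on $\mathcal Y$, so there are functions $\psi_j$ with
$$y_i=\psi_j(y_{S_{e_j}})\qquad(y\in\mathcal Y,\ 1\le j\le r).$$
Consequently the equations
$$\psi_j(y_{S_{e_j}})=\psi_{j+1}(y_{S_{e_{j+1}}})\quad(j<r),\qquad\psi_r(y_{S_{e_r}})=y_i$$
hold on $\mathcal Y$. Each involves only the coordinates of one facet on the path, so they also hold on $\mathcal Y^\Delta$. There they give $y_i=\psi_1(y_{S_{e_1}})$. As $S_{e_1}\subseteq\lambda$, the claim follows. ∎

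**Proof of Theorem 18.** Conditioning on a set that meets every face in $\Delta'\setminus\Delta$ gives the upper bound.

Put $K=(3FN^kq^k)^{1/(k+1)}$. The lower bound reads $m\ge(q/K)^\tau$, so we may assume $K<q$. Then $q>N$ and $K\ge N$. By Theorem 4, it suffices to show that every non-empty flat set $\mathcal Y$ has $|\mathcal Y|\le q^N(K/q)^\tau$.

We first pass to a spread subset, as in [4]. Choose $T\subseteq[N]$ and $y_T$ to maximize $|\mathcal W|K^{|T|}$, where $\mathcal W=\{x\in\mathcal Y:x_T=y_T\}$. Then
$$|\mathcal Y|\le|\mathcal W|K^{|T|}\le q^N(K/q)^{|T|}.$$
By maximality, for every $S$ disjoint from $T$, each value of $x_S$ occurs on at most $K^{-|S|}|\mathcal W|$ points of $\mathcal W$. We show that $T$ meets every face in $\Delta'\setminus\Delta$, so that $|T|\ge\tau$.

Suppose such a face $\mu$ is disjoint from $T$. Put $j=|\mu|$, $O=[N]\setminus(T\cup\mu)$ and $n=|O|$. In each coordinate of $O$, keep each symbol independently with probability $\pi=N/K$. Let $\mathcal U$ consist of the points of $\mathcal W$ whose symbols in $O$ are all kept. Let $D=|\mathcal U_\mu|$, and let $M$ count the ordered pairs in $\mathcal U$ that agree on $\mu$.

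We have $\mathbb E|\mathcal U|=\pi^n|\mathcal W|$. Sorting pairs by the set $S\subseteq O$ on which they agree gives
$$\mathbb EM\le|\mathcal W|^2\sum_{S\subseteq O}K^{-j-|S|}\pi^{2n-|S|}\le e\,|\mathcal W|^2\pi^{2n}K^{-j}.$$
Since $|\mathcal U|^2\le DM$, Cauchy–Schwarz gives $(\mathbb E|\mathcal U|)^2\le\mathbb ED\cdot\mathbb EM$. Hence $\mathbb ED\ge K^j/e$.

On the other hand, $\mathcal U$ is flat, so $D\le\dim V_\Delta|_{\mathcal U}\le\sum_\lambda|\mathcal U_\lambda|$, with the sum over facets. Each facet has $a=|\lambda\cap\mu|\le j-1$, because $\mu\notin\Delta$. As $\pi\le1\le\pi q$,
$$\mathbb E|\mathcal U_\lambda|\le q^a(\pi q)^{k-a}\le(\pi q)^k\pi^{-(j-1)}\le(Nq/K)^kK^{j-1}.$$
Comparing the two estimates gives $K^{k+1}\le eFN^kq^k$, which contradicts the definition of $K$. ∎
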